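# Asynchronous Distributed Optimization with Heterogeneous Regularizations: Upper and Lower Bounds via the Extremal Length of the Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous convergence is usually measured in communication cycles, which are timed by the slowest agent. This paper introduces a different count $m$, based on the extremal length of the communication schedule, and bounds the best attainable error from both sides in terms of $m$ for every schedule. We consider $N$ agents with private convex constraint sets in $\mathbb R^d$, a Lipschitz convex coupling cost known to all, broadcast messages, and unrestricted local computation. Let $n$ bound $N$, $d$, the time horizon, and the inverse inradius of the normalized sets. With barrier regularizations whose weights are chosen from the schedule, messages of $O(d^2\log n)$ bits give error $n^{O(1)}\exp(-\Omega(m/(d\log^2 n)))$. Conversely, for $\delta\in(0,1)$, $d\ge1500/\delta$ and large $n$, no algorithm with $n$-bit messages guarantees error $\exp(-n^\delta(m+1))$, even if it is randomized and knows the schedule. If agent $i$ has period and delay $D_i$, it can choose the weight $\approx D_i^2$ on its own, and the resulting time scale is $(\sum_iD_i^2)^{1/2}$.

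## I. Introduction

Routing, power dispatch and multi-robot planning all lead to convex programs in which agents with private data interact through a common cost. The agents rarely work at the same pace, and they often cannot control when their transmissions arrive. This paper asks how accurately such a program can be solved under a given pattern of computations and delays.

The classical answer counts communication cycles, that is, intervals in which every agent computes an update and delivers it to all others [1], [2]. Hochhaus and Hale [3] proposed that agents choose their own regularizations and norms, and stated a rate that is geometric in the number of cycles. Their gradient update needs a further hypothesis. For $f(x)=\frac12(x_1+x_2+x_3)^2+\frac14|x|^2$ with regularization weights $\frac14$, one synchronous step of size $\gamma$ from $(1,-1,-1)$ raises the maximum-norm error from $1$ to $1+\gamma/4$. Later work assumes block diagonal dominance [4]. These works leave open whether cycles are the right unit of progress, and whether heterogeneous regularizations can approach the best rate that a schedule allows.

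Related complexity results concern other settings. Tight bounds for arbitrary computation speeds are known for stochastic gradient methods [5], and tight bounds in terms of condition numbers are known for synchronous first-order methods with coupled constraints [6]. Without condition numbers, a nearly linear total amount of communication suffices if the algorithm decides who speaks next [7], [8]. Synchronous interior-point methods take about $\sqrt N$ cycles per digit of accuracy [9].

We define an *effective cycle* as an interval of time whose extremal length is at least 2. Let $m$ be the number of effective cycles up to time $T$, and let $\varepsilon^*$ be the best worst-case error attainable at time $T$ with $B$-bit messages. In the model of Sections II and III, with $N,d,T\le n$ and $Cd^2\log n\le B\le n$, we prove for every schedule that

$$\frac{m}{Cd\log^2n}-C\log n\;\le\;\log\frac1{\varepsilon^*}\;\le\;n^{\delta}(m+1).$$

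Here $C$ is an absolute constant, and the right inequality requires $d\ge1500/\delta$ and $n\ge n_0(\delta)$. The left inequality is attained by heterogeneous regularization. The update law is valid for any admissible weights, but the weights that attain this bound generally depend on the schedule. For agents with fixed speeds, each weight depends only on the agent's own speed.

Several ingredients are borrowed. Path following and its two-phase initialization are from [9]. Lazily refreshed Hessians and weighted barriers appear in [10], [11], where the algorithm decides when to refresh. Discrete extremal length goes back to Duffin [12]. The lower bound uses pointer chasing [13], polynomial designs [14], alphabetic codes [15], and a comparison of planted and uniform inputs similar to that in [16].

Section II states the problem and Section III gives the update law. Section IV derives its convergence rate, and Section V proves the lower bound. Section VI works out an example, and Section VII concludes.

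## II. Barrier Regularization and Problem Statement

There are $N\ge2$ agents, and agent $i\in[N]$ has a block $x_i\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|x\|_{\max}=\max_i|x_i|$. All agents know a number $n\ge\max\{N,d\}$.

**Assumption 1.** Each $X_i\subset\mathbb R^d$ is compact and convex, lies in the unit ball, and contains a ball of radius $1/n$. It is known to agent $i$.

**Assumption 2.** The cost $c:\mathbb R^{Nd}\to\mathbb R$ is convex and 1-Lipschitz in $\|\cdot\|_{\max}$. It is known to every agent.

This includes the structure of [3] after rescaling. A weighted $p_i$-norm is within a factor $\sqrt d$ of a scaled Euclidean norm. A private convex cost $f_i:X_i\to[0,w_i]$ is absorbed by passing to the set $\{(x_i,\tau_i):x_i\in X_i,\ f_i(x_i)/w_i\le\tau_i\le3\}$ and adding $w_i\tau_i$ to $c$.

Agents will regularize with barriers. Every convex body $K\subset\mathbb R^d$ has a $d$-self-concordant barrier $\phi$ [9], [17]. Let $\|v\|_x=(v^T\nabla^2\phi(x)v)^{1/2}$ be its local norm and $\|\cdot\|_x^*$ the dual norm. For $x\in\operatorname{int}K$ and $r=\|y-x\|_x$, the following hold [18, Ch. 4].

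- **(B1)** $\|\nabla\phi(x)\|_x^*\le\sqrt d$.
- **(B2)** If $r<1$, then $y\in\operatorname{int}K$ and $(1-r)\|\cdot\|_x\le\|\cdot\|_y\le(1-r)^{-1}\|\cdot\|_x$.
- **(B3)** $\langle\nabla\phi(x),y-x\rangle\le d$ for $y\in K$.
- **(B4)** $\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge r^2/(1+r)\ge r-1$ for $y\in\operatorname{int}K$.

Applying (B3) at the midpoint of $x$ and $y$, and (B4) to $x$ and that midpoint, gives $\langle\nabla\phi(x),y-x\rangle+\|y-x\|_x\le2d+2$. Hence, whenever $\|g-\nabla\phi(x)\|_x^*\le\frac12$,

$$\langle g,y-x\rangle+\tfrac12\|y-x\|_x\le2d+2\qquad\text{for all }y\in K.\tag{1}$$

Fix a minimizer $\hat x$ of $c$ over $X=X_1\times\dots\times X_N$.

**Problem 1.** At time $T$, each agent must output a point $x_i\in X_i$. Make the error $c(x)-c(\hat x)$ as small as the communication schedule allows.

Local computation and storage are unrestricted throughout.

## III. Block-Based Multi-Agent Update Law

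A *schedule* is a set of triples $(i,k,k')$ with $0\le k<k'\le\infty$, at most one for each agent $i$ and integer time $k$. The triple means that at time $k$ agent $i$ computes a $B$-bit message from its data and everything it has received by then. The message is sent to all agents, including $i$.

**Assumption 3.** One of the following holds.

- (a) Each message reaches all agents at time $k'$. Messages may overtake each other, and $k'=\infty$ represents a loss.
- (b) Each message reaches each agent at some time in $(k,k']$ that may depend on the recipient. Each sender's messages arrive in order.

The update law runs in stages. Put $Q=100n^4$. Call a choice of affine coordinates on the blocks *$\Gamma$-centered* if

1. each $X_i$ contains the unit ball,
2. $|\hat x_i|\le Q$ for all $i$, and
3. the agents know a common $z\in\partial c(0)$ with $\sum_i|z_i|\le\Gamma$.

The origin is then feasible and has error at most $Q\Gamma$.

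Agents communicate through numbered *reports*. The first report of agent $i$ is the center of a ball of radius $1/(2n)$ in $X_i$, which takes $O(d\log n)$ bits. Making these balls the unit balls gives 1-centered coordinates.

A stage begins in $\Gamma$-centered coordinates, and we divide $c$ by $\Gamma$ so that $\sum_i|z_i|\le1$. Agent $i$ chooses a barrier $\phi_i$ for $K_i=X_i\cap\{|x_i|\le Q\}$ and a power of two $b_i\in[1,2n]$. Its regularization weight is $\alpha_i=b_i^2$. Set

$$W=\sum_i\alpha_i,\qquad\theta=\frac1{100\sqrt{2+\log_2n}},\qquad\eta=\frac{\theta}{8\sqrt{dW}},\qquad\kappa=n^{-C_0},$$

where $C_0$ is a large absolute constant.

The stage consists of steps $s=0,1,\dots$, which are logical steps and not times. *Slot* $j$ of agent $i$ consists of the steps $jb_i\le s<(j+1)b_i$. Step $s$ moves block $i$ by $\Delta_i^s=x_i^{s+1}-x_i^s$, using a matrix $H_i^s$ and a correction $u_i^s$. Its *defect* is

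$$\zeta_i^s=\nabla\phi_i(x_i^{s+1})-\nabla\phi_i(x_i^s)-H_i^s\Delta_i^s.$$

Report 0 of the stage contains $b_i$, $\bar g_i\approx\nabla\phi_i(0)$, and the Hessian of $\phi_i$ at $0$. Report $j\ge1$ contains the Hessian at $x_i^{jb_i}$ and the sum $\xi_{i,j}$ of the defects in slot $j-1$. Vectors are rounded to Euclidean error $\kappa$, and Hessians to within a factor $1+\theta$ in the semidefinite order.

In slots 0 and 1, $H_i^s$ comes from report 0 and $u_i^s=0$. In slot $j\ge2$, it comes from report $j-1$, and $u_i^s=\xi_{i,j-1}/b_i$. Only reports that the stage uses are formed.

**Algorithm 1.** Each agent carries out the following computation as far as its received reports allow, counting its own reports only once it has received them. Whenever it may transmit, it sends the last two reports that it can compute, with their numbers.

1. Set $x^0=0$, $t_0=1$, $g_i^0=\bar g_i-\kappa z_i/\alpha_i$, and $F(x)=\kappa c(x)-\sum_i\alpha_i\langle\bar g_i,x_i\rangle$.
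2. While $t_s>\kappa$, set $t_{s+1}=t_s/(1+\eta)$ and take the step
$$\begin{aligned}\Delta^s&=\arg\min_\Delta\Big\{t_{s+1}F(x^s+\Delta)+\sum_i\alpha_i\big(\langle g_i^s+u_i^s,\Delta_i\rangle+\tfrac12\Delta_i^TH_i^s\Delta_i\big)\Big\},\\ g_i^{s+1}&=g_i^s+u_i^s+H_i^s\Delta_i^s.\end{aligned}\tag{2}$$
3. Replace $F$ by $\kappa c$ and each $g_i^s$ by $g_i^s-t_s\bar g_i$.
4. While $t_s<\kappa^{-2}$, set $t_{s+1}=(1+\eta)t_s$ and take the step (2).
5. Let $S$ be the number of steps taken. Begin the next stage in the coordinates $2(H_i^{S-1})^{1/2}(x_i-x_i^S)$, with $\Gamma/n$ in place of $\Gamma$.

All agents compute the same iterates, though possibly at different times.

## IV. Convergence of Asynchronous Optimization

### A. Extremal Length

An interval of times $\{a,\dots,a'\}$ is a *stall* of agent $i$ if no triple $(i,k,k')$ has $a\le k$ and $k'\le a'$. A single time is a stall of every agent, and subintervals of stalls are stalls.

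**Definition 1.** For $\beta\in\mathbb R^N_{\ge0}$ and an interval $I$, let $\operatorname{cov}_\beta(I)$ be the least cost of covering $I$ by stalls, where each stall of agent $i$ costs $\beta_i$. The *extremal length* of $I$ is

$$\mathcal E(I)=\max_{\beta\ge0,\ |\beta|=1}\operatorname{cov}_\beta(I).$$

An *effective cycle* is an interval with $\mathcal E(I)\ge2$. We let $m$ be the largest number of disjoint effective cycles in $\{0,\dots,T\}$.

The customary extremal length is the square of this quantity. An effective cycle is not a stall of any agent, so it contains an ordinary communication cycle. Taking equal weights shows that $\lceil2\sqrt N\rceil$ consecutive ordinary cycles contain an effective cycle.

**Lemma 1.** If $I$ contains $j\ge1$ disjoint effective cycles, then there are powers of two $b_i\in[1,2n]$ with $\operatorname{cov}_b(I)\ge\sqrt j\,|b|/3$.

*Proof.* Let $\beta^1,\dots,\beta^j$ be optimal unit vectors for these cycles, and set $\beta_i=(\sum_e(\beta_i^e)^2)^{1/2}$, so that $|\beta|=\sqrt j$. A stall contains none of the cycles, so it meets at most two. In any cover, the stalls meeting a given cycle cost at least 2. Hence $\operatorname{cov}_\beta(I)\ge j=\sqrt j\,|\beta|$.

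Rescale $\beta$ to have largest entry $n$, and round each $\max\{\beta_i,1\}$ up to a power of two $b_i$. Covering costs do not decrease, and $|b|\le2|\beta|+\sqrt N\le3|\beta|$. ∎

### B. Convergence of a Stage

**Lemma 2.** A stage has $S=O(\sqrt d\,|b|\log^{3/2}n)$ steps, and each report has $O(d^2\log n)$ bits. The stage turns $\Gamma$-centered coordinates into $(\Gamma/n)$-centered coordinates.

*Proof.* The bound on $S$ follows from $S=O(\eta^{-1}\log(1/\kappa))$. The initialization, the optimality condition in (2), and line 3 all maintain

$$\big(-\alpha_ig_i^s/t_s\big)_{i\in[N]}\in\partial F(x^s).\tag{3}$$

Write $\|\cdot\|_s$ for the local norm of $\phi_i$ at $x_i^s$. We prove by induction that

$$\sum_i\alpha_i\|\Delta_i^s\|_s^2\le\theta^2.\tag{4}$$

Suppose (4) holds before step $s$. Each earlier step moves block $i$ by at most $\theta/b_i$ in its local norm. By (B2), the iterates lie in $\operatorname{int}K_i$, and local norms at most $3b_i$ steps apart differ by a factor of at most $(1-\theta)^{-3}\le1+4\theta$.

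Each matrix $H_i^r$ comes from an iterate at most $2b_i$ steps back. It is therefore within a factor $1+10\theta$ of the Hessian along all of step $r$ when $r<s$, and of the Hessian at $x_i^s$ when $r=s$. Integrating along step $r$ gives

$$\|\zeta_i^r\|_s^*\le12\theta\|\Delta_i^r\|_r\qquad(s-3b_i\le r<s).\tag{5}$$

*Gradient errors.* The difference $\nabla\phi_i(x_i^r)-g_i^r$ changes by $\zeta_i^r-u_i^r$ in step $r$, and the defects of slot $j-2$ are repaid during slot $j$. At step $s$ this difference is thus a combination of at most $3b_i$ recent defects, with coefficients in $[0,1]$, plus a remainder. The remainder comes from rounding and from lines 1 and 3, and has Euclidean length at most $(S+n+3)\kappa$.

By (B2) and the definition of $K_i$, we have $\|v\|_s^*\le Q|v|$. Choose $C_0$ so that $Q(S+n+3)\kappa\le\frac14$ and $\sqrt NQ\kappa\le\theta/4$. Then

$$\|\nabla\phi_i(x_i^s)-g_i^s\|_s^*\le36\theta^2+\tfrac14\le\tfrac12,\qquad\|g_i^s\|_s^*\le2\sqrt d.\tag{6}$$

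*Corrections.* Agents with equal $b_i$ have the same slots. Apart from rounding, their corrections are averages of defects over the same steps. By (4), (5) and the triangle inequality, these corrections have weighted norm at most $12\theta^2$. There are at most $2+\log_2n$ values of $b_i$, so

$$\Big(\sum_i\alpha_i(\|u_i^s\|_s^*)^2\Big)^{1/2}\le12\theta^2\sqrt{2+\log_2n}+\theta/4\le0.37\theta.$$

*The next step.* Monotonicity of $\partial F$, applied to (3) at $x^s$ and $x^{s+1}$, yields

$$\sum_i\alpha_i(\Delta_i^s)^TH_i^s\Delta_i^s\le\sum_i\alpha_i\big\langle(t_{s+1}/t_s-1)g_i^s-u_i^s,\Delta_i^s\big\rangle.$$

By Cauchy–Schwarz, the square root of the left side of (4) is at most $1.1(2\eta\sqrt{dW}+0.37\theta)\le\theta$. This completes the induction, and (6) holds at $s=S$ as well.

*Report sizes.* By (3), $\sum_i\alpha_i\langle g_i^s,x_i^s\rangle\le t_s(F(0)-F(x^s))\le n^{O(1)}$, because $F$ has a subgradient of size $n^{O(1)}$ at $0$. Taking $y=0$ in (1) bounds each $\langle g_i^s,x_i^s\rangle$ below by $-2d-2$, so each is also at most $n^{O(1)}$. Adding (1) for $y=\pm e$, where $|e|=1$, gives

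$$\|e\|_s\le4d+4+2\langle g_i^s,x_i^s\rangle.$$

All Hessian eigenvalues therefore lie in $[Q^{-2},n^{O(1)}]$. With (B1) and (5), this shows that $O(\log n)$ bits per reported entry suffice.

*New coordinates.* By (B2), the new unit balls lie in the sets $K_i$. Since $c(x^S)\ge c(\hat x)$, (3) gives $\sum_i\alpha_i\langle g_i^S,\hat x_i-x_i^S\rangle\ge0$. Summing (1) with weights $\alpha_i\ge1$ then gives

$$\|\hat x_i-x_i^S\|_S\le(4d+4)W\le32n^4.$$

Thus $|\hat x_i|\le Q$ in the new coordinates. Finally, by (3) and (6), the known subgradient $(-\alpha_ig_i^S/(\kappa t_S))_i$ of $c$ has total size at most $2\sqrt dW\kappa\le1/n$ there. ∎

### C. Convergence Rate

The first theorem holds for any weights the agents choose.

**Theorem 1.** Let Assumptions 1–3 hold. There is an absolute constant $C_1$ with the following property. If all agents have begun a stage by the first time of an interval $I$, and

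$$\operatorname{cov}_b(I)\ge C_1\sqrt d\,|b|\log^{3/2}n,$$

then all have finished it by the last time of $I$. The iterate after $J$ stages is feasible and has error at most $100n^{4-J}$. Up to time $T$, messages have $O(d^2\log n+\log(T+1))$ bits.

*Proof.* To compute a report, an agent must already have received all its own earlier reports except possibly the preceding one. Under either part of Assumption 3, an agent that receives a message therefore holds every report that the sender could compute when forming it.

Let $k_0$ be the first time of $I$, let $b_*=\max_ib_i$, and put $V(k)=\operatorname{cov}_b(\{k_0,\dots,k\})$. If some agent lacks report 0 of agent $i$ at time $k$, then $\{k_0,\dots,k\}$ is a stall of $i$, so $V(k)\le b_*$. Otherwise, let $s(k)$ be the least number of steps of the stage that any agent has completed. We claim that

$$s(k)<S\quad\Longrightarrow\quad s(k)\ge V(k)-2b_*.$$

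If $s(k)<S$, some agent lacks the report of some agent $i$ needed for step $s(k)$. Let $a\ge k_0$ be least such that $\{a,\dots,k\}$ is a stall of $i$. If $a=k_0$, or if $s(a-1)$ is undefined, then $V(k)\le2b_*$ and the claim holds.

Otherwise, $i$ computed a message at time $a-1$ that everyone received by time $k$. Everyone thus has its reports up to number $\lfloor s(a-1)/b_i\rfloor$, and these serve all steps below $s(a-1)+b_i$. By induction on $k$,

$$s(k)\ge s(a-1)+b_i\ge V(a-1)+b_i-2b_*\ge V(k)-2b_*.$$

So the stage is finished once $V(k)\ge S+2b_*$. Lemma 2 gives the remaining statements, since report numbers are $O(T+1)$. ∎

**Theorem 2.** Let Assumptions 1–3 hold. For every schedule and horizon $T$, there are a number of stages and weights for these stages, independent of $c$ and $X$, with which Algorithm 1 solves Problem 1 with error at most

$$n^{C}\exp\Big(-\frac{m}{Cd\log^2n}\Big).$$

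*Proof.* If $m=0$, any feasible output has error at most 2. Otherwise, the first effective cycle delivers the initial reports. Divide the others into consecutive groups of $j=\lceil9C_1^2d\log^3n\rceil$, and give each stage the weights that Lemma 1 assigns to its group. By Theorem 1, $\lfloor(m-1)/j\rfloor$ stages are complete at time $T$. ∎

## V. A Lower Bound for Every Schedule

**Theorem 3.** Let $\delta\in(0,1)$, $d\ge1500/\delta$, $N\ge2$ and $n\ge n_0(\delta)$, with $N,d,T,B\le n$. Fix any schedule, with delivery as in Assumption 3(a). There are a cost $c$ and random sets $X_i$ satisfying Assumptions 1 and 2 on which every algorithm with $B$-bit messages has error greater than

$$\exp\big(-n^\delta(m+1)\big)$$

with probability at least $1-10/\sqrt n$. If $\mathcal E(\{0,\dots,T\})\le n^{-\delta}$, the same holds with $n^{-32}$ in place of this bound. The algorithm may be randomized and may know the schedule.

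The proof places a chain of random lookup tables along stalls of the schedule and builds a convex program whose solution follows the chain. The main difficulty is that a convex combination of incorrect chains might satisfy every private constraint. Lemmas 4 and 5 rule this out.

Throughout, $n$ is large in terms of $\delta$. Put $\mu_0=n^{-\delta/2}$, and let $q$ be the power of two with $q^6\le1/\mu_0<(2q)^6$. Set

$$L=\lceil13/\delta\rceil,\qquad R=q^{6L},\qquad h=q^{-1/4}.$$

Then $q^L\ge n$ and $R\ge n^6$.

### A. Decomposing the Schedule

**Lemma 3.** The times $0,\dots,T$ can be partitioned into intervals, grouped consecutively into $O((m+1)n^{\delta/2}\log^4n)$ *epochs* of the following two types.

1. A single interval that is a stall of some agent.
2. Intervals $J$ with numbers $\mu_J>0$ satisfying $\sum_J\mu_J\le\mu_0$, and disjoint sets $G_J$ of $\lfloor1/\mu_J\rfloor$ agents, such that $J$ is a stall of every agent in $G_J$.

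If $\mathcal E(\{0,\dots,T\})\le n^{-\delta}$, one epoch suffices.

*Proof.* Repeatedly remove the shortest initial effective cycle. This gives at most $m+1$ pieces. Each piece $I$ has $\mathcal E(I)\le3$, since adding one time increases $\mathcal E$ by at most 1.

By the minimax theorem, there is a random cover of $I$ by stalls whose expected numbers of stalls per agent form a vector of norm $\mathcal E(I)$. Put $\lambda=2+\log_2n$, and split each stall into at most $2\lambda$ dyadic intervals. Let $y_{iJ}$ be the expected number of uses of the dyadic interval $J$ by agent $i$.

Every time lies in at most $\lambda$ dyadic subintervals of $I$, hence in one with $\sum_iy_{iJ}\ge1/\lambda$. The maximal intervals with this property partition $I$. Keep only these, and rescale so that $\sum_iy_{iJ}=1$ for each. Define

$$\nu_i=\sum_Jy_{iJ},\qquad\mu_J=\sum_iy_{iJ}\nu_i.$$

Then $\sum_J\mu_J=\sum_i\nu_i^2\le4\lambda^4\mathcal E(I)^2$.

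The numbers $y_{iJ}/\nu_i$, for $\nu_i>0$, form a fractional assignment of agents to intervals. By Cauchy–Schwarz, $J$ receives at least $1/\mu_J$. Integrality of bipartite flows gives the disjoint sets $G_J$.

Group the intervals greedily subject to $\sum\mu_J\le\mu_0$, leaving alone any interval with $\mu_J>\mu_0$. Any two consecutive groups have total greater than $\mu_0$, which gives the count. In the last case of the lemma, the total is at most $4\lambda^4n^{-2\delta}\le\mu_0$. ∎

Each interval now becomes a *layer* with a set of *holders*. In a type-1 epoch, the holder is the stalled agent.

In a type-2 epoch, lay consecutive segments of lengths $\mu_J/\mu_0$ in $[0,1]$. The segment for $J$ contains a $q$-adic interval of length $q^{-D_J}\ge\mu_J/(2q\mu_0)$, with $D_J\ge1$. These intervals are the leaves, in time order, of a tree whose edges carry digits in $\mathbb F_q$. We have

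$$q^{D_J+4}\le2/(q\mu_J)<\lfloor1/\mu_J\rfloor.$$

We can therefore choose holders in $G_J$ indexed by $\mathbb F_q^{D_J}\times\mathbb F_{q^2}\times\mathbb F_{q^2}$. In particular, $D_J\le L$, and no layer is held by all agents.

Between consecutive epochs, insert type-1 epochs with empty intervals so that consecutive layers have disjoint holders. If some agent holds neither neighboring layer, insert one epoch held by that agent. Otherwise insert two, held by an agent outside the preceding layer and then by an agent outside the following layer. At the end, append one more such epoch, held by an agent outside the preceding layer.

Let $E$ be the resulting number of epochs and $K\le3(T+1)\le6n$ the number of layers. Layer $\ell$ has the interval $\{a_\ell,\dots,a_{\ell+1}-1\}$, where $a_1=0$ and $a_K=T+1$.

### B. Separating Correct and Incorrect Chains

A *chain* is a sequence $\sigma\in[R]^{K+1}$ with $\sigma_1=1$. Layer $\ell$ has input $\sigma_\ell$ and output $\sigma_{\ell+1}$. The input of an epoch or of a tree node is that of its first layer.

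A chain *selects* some holders of each layer. In a type-1 epoch it selects the sole holder. For type 2, identify $u\in[R]$ both with a polynomial $P_u$ of degree less than $6L$ over $\mathbb F_q$ and with a polynomial $P'_u$ of degree less than $3L$ over $\mathbb F_{q^2}$. Give the root the empty label. If a node has input $u$, label its child with digit $a$ by appending $P_u(a)$ to its own label. At leaf $\ell$, select the $q^2$ holders

$$\big(\text{label of }\ell,\ a,\ P'_{\sigma_\ell}(a)\big),\qquad a\in\mathbb F_{q^2}.$$

The *symbol* $v_{ie}(\sigma)$ of agent $i$ in epoch $e$ is $(\sigma_\ell,\sigma_{\ell+1})$ if it is selected for a layer $\ell$ of that epoch, and $\varnothing$ otherwise.

Choose unit vectors $s_1,\dots,s_R\in\mathbb R^{51L+1}$ with $\langle s_u,s_{u'}\rangle\le1-h$ for $u\ne u'$. They exist because a maximal such family has $\Omega_L(q^{51L/8})$ members. Put $p(\varnothing)=0$ and $p(u,w)=(1,s_u,s_w)$. Define $\psi(\varnothing,v')=0$ and, writing $p(v')=(t,y,z)$,

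$$\psi\big((u,w),v'\big)=\frac{t-\langle s_w,z\rangle}{h}-\frac{2(t-\langle s_u,y\rangle)}{h^2}.$$

Then $\psi(v,v)=\psi(v,\varnothing)=0$, and

$$\begin{aligned}\psi\big((u,w),(u,w')\big)&\ge1&&\text{if }w'\ne w,\\ -4/h^2\le\psi\big((u,w),(u',w')\big)&\le0&&\text{if }u'\ne u.\end{aligned}\tag{7}$$

Set $\omega_{ie}=2^D/q^2\le1$ if agent $i$ holds a leaf of depth $D$ in a type-2 epoch $e$, and $\omega_{ie}=1$ otherwise.

**Lemma 4.** If two chains $\sigma^*$ and $\sigma$ have the same input to epoch $e$ but differ at some output in it, then

$$\sum_i\omega_{ie}\,\psi\big(v_{ie}(\sigma^*),v_{ie}(\sigma)\big)\ge1.$$

*Proof.* For type 1 this is (7). For type 2, let the score of a leaf be $q^{-2}$ times the sum of $\psi$ over its holders. Let the score of any other node be twice the sum of its children's scores. We must bound the score of the root.

Say that the chains *meet* at a node if they give it the same label. Where they do not meet, the score is zero, since no holder below is selected by both. Put $\epsilon_j=(12L)^{L-j+1}q^{-3/2}$, so that $q\epsilon_j\le\frac12$. We claim that at a node of depth $j$ where they meet, the score is

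- $0$ if they agree on all inputs and outputs below it,
- at least $1$ if their inputs agree but some output below it differs, and
- at least $-\epsilon_j$ if their inputs differ.

The first case is immediate. At a leaf, the other two follow from (7), because different inputs select fewer than $3L$ common holders.

At an internal node with equal inputs, the chains meet at every child. The first child containing a difference has score at least 1, so the node has score at least $2(1-q\epsilon_{j+1})\ge1$. With different inputs, they meet at fewer than $6L$ children, and the score is at least $-12L\epsilon_{j+1}=-\epsilon_j$. The second case at the root proves the lemma. ∎

### C. The Convex Program

An agent may hold layers in many epochs. To keep its dimension fixed, we place successive epochs at successively smaller scales. Let $\gamma=n^{-2}$ and $\rho=n^{-4}$.

Since $|p(v')|^2=3t$ is linear in $p(v')$, there are vectors $A_{ie}(v)$ of length at most $n$ with

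$$\langle A_{ie}(v),p(v')-p(v)\rangle=\omega_{ie}\psi(v,v')-\gamma|p(v')-p(v)|^2.\tag{8}$$

For a word $\mathbf v=(v_1,\dots,v_E)$ of symbols, define $x_i(\mathbf v)=(Y,Z)$ by

$$Y=\sum_e\rho^ep(v_e),\qquad Z=\sum_{e<f}\rho^{e+f}\langle A_{ie}(v_e),p(v_f)\rangle.$$

This uses $102L+4\le d$ coordinates, and we pad $Y$ with zeros. A chain gives each agent a word, and hence gives a point $x(\sigma)\in\mathbb R^{Nd}$. The cost is

$$c(x)=\operatorname{dist}_{\max}\big(x,\ \operatorname{conv}\{x(\sigma):\sigma\text{ a chain}\}\big).$$

Draw independent uniform tables $\pi_\ell:[R]\to[R]$. In each epoch, the symbols *valid* for agent $i$ are $\varnothing$ and, if it holds layer $\ell$ there, the pairs $(u,\pi_\ell(u))$. Let $X_i$ be the convex hull of the points $x_i(\mathbf v)$ for all words of valid symbols, together with the ball of radius $\frac14$ about $(Y,Z)=(0,\frac12)$.

Assumptions 1 and 2 hold, and $X_i$ depends only on the tables that agent $i$ holds. The *true chain* is given by $\sigma^*_{\ell+1}=\pi_\ell(\sigma^*_\ell)$. Since $x(\sigma^*)\in X$, the optimal value is zero.

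**Lemma 5.** If $x\in X$ and $c(x)\le\rho^{3E+2}$, then for every $i$ the true word of agent $i$ is the unique word whose point is nearest to $x_i$.

*Proof.* Let $\mathbf v^*$ be the true word of agent $i$, with point $(Y^*,Z^*)$. Define the 2-Lipschitz affine function

$$\Psi_i(Y,Z)=\Big\langle\sum_e\rho^eA_{ie}(v_e^*),\,Y-Y^*\Big\rangle-(Z-Z^*).$$

Suppose $\mathbf v$ agrees with $\mathbf v^*$ before epoch $e_0$, and expand $\Psi_i(x_i(\mathbf v))$ as a sum over pairs $(e,f)$. Terms with $f<e_0$ vanish. Terms with $e<e_0\le f$ cancel between the two parts. Each remaining term has size at most $7n\rho^{e+f}$. Therefore

$$\Psi_i(x_i(\mathbf v))=\rho^{2e_0}\Big(\big\langle A_{ie_0}(v^*_{e_0}),p(v_{e_0})-p(v^*_{e_0})\big\rangle+r\Big),\qquad|r|\le21n\rho.\tag{9}$$

For a valid word $\mathbf v\ne\mathbf v^*$, take $e_0$ to be the first difference. Two distinct valid symbols have different inputs, or one of them is $\varnothing$. By (7) and (8), the bracket in (9) is at most $-2\gamma h+21n\rho<0$. Also $\Psi_i<0$ on the added ball, where $Z\ge\frac14$ and the other terms are $O(n\rho)$. Hence $\Psi_i\le0$ on $X_i$.

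For a chain $\sigma\ne\sigma^*$, take $e_0$ to be the first epoch with a differing output. Lemma 4, (8) and (9) give

$$\sum_i\Psi_i(x_i(\sigma))\ge\rho^{2e_0}\big(1-N(8\gamma+21n\rho)\big)\ge\rho^{2E}/2.$$

For $\sigma=\sigma^*$ the sum is zero.

Put $\varepsilon=\rho^{3E+2}$. The point $x$ is within $\varepsilon$ of a convex combination of chain points, at which $\sum_i\Psi_i\le2N\varepsilon$. Incorrect chains thus have total weight at most $4N\varepsilon\rho^{-2E}$ in that combination, and

$$\|x-x(\sigma^*)\|_{\max}\le9N\rho^{E+2}\le\rho^{E+1}.$$

Points of distinct words are at least $\rho^E(\sqrt{2h}-4\rho)>2\rho^{E+1}$ apart, which proves the lemma. ∎

### D. The Chain Cannot Be Followed in Time

**Lemma 6.** Even if every agent is given the tables it holds, the holder of layer $K$ guesses $\sigma_K^*$ at time $T$ with probability at most $10/\sqrt n$.

*Proof.* Fix the algorithm's random coins. Define laws $\mathbb P_0,\dots,\mathbb P_{K-1}$ as follows. Draw $\sigma_2,\dots,\sigma_K$ independently and uniformly. Under $\mathbb P_\ell$, draw the tables independently and uniformly, subject to $\pi_j(\sigma_j)=\sigma_{j+1}$ for $j\le\ell$. Then $\mathbb P_{K-1}$ is the true law.

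Let $M_\ell$ list the messages computed before time $a_\ell$ by holders of layer $\ell$. It has at most $\Lambda=2n^3$ bits. Put

$$U_\ell=\big(\sigma_1,\dots,\sigma_K,\ (\pi_j)_{j\ne\ell},\ M_\ell\big).$$

The tuple $U_\ell$ determines all messages delivered before time $a_{\ell+1}$. Those sent by holders of layer $\ell$ belong to $M_\ell$ by the stall property, and the others can be reconstructed in time order.

Let $\tau_\ell$ be the total variation distance between the laws of $U_\ell$ under $\mathbb P_\ell$ and $\mathbb P_{\ell-1}$. Since $M_1$ is empty, $\tau_1=0$.

For $\ell\ge2$, let $\mathcal A_\ell$ be the set of tables that produce the same $M_\ell$ when substituted for $\pi_\ell$. By induction on time, these are exactly the tables with which the holders would compute $M_\ell$ from the messages actually delivered before $a_\ell$. None of these holders holds layer $\ell-1$. Hence $\mathcal A_\ell$ is a function of $U_{\ell-1}$.

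Let $\chi(\mathcal A,u)\in[0,1]$ be the total variation distance from uniform of $\pi(u)$, for $\pi$ uniform on $\mathcal A$. By Bayes' rule, the likelihood ratio of $U_\ell$ under $\mathbb P_\ell$ to that under $\mathbb P_{\ell-1}$ is

$$R\cdot\Pr_{\pi\in\mathcal A_\ell}\big[\pi(\sigma_\ell)=\sigma_{\ell+1}\big].$$

Under $\mathbb P_{\ell-1}$, the value $\sigma_{\ell+1}$ is uniform and independent of $(\mathcal A_\ell,\sigma_\ell)$. Therefore

$$\tau_\ell=\mathbb E_{\ell-1}\,\chi(\mathcal A_\ell,\sigma_\ell)\le\tau_{\ell-1}+\mathbb E_{\ell-2}\,\chi(\mathcal A_\ell,\sigma_\ell).$$

Pinsker's inequality and subadditivity of entropy give

$$2\sum_u\chi(\mathcal A,u)^2\le\log\big(R^R/|\mathcal A|\big).$$

Under $\mathbb P_{\ell-2}$, the expectation of the right side at $\mathcal A_\ell$ is the entropy of $M_\ell$ given the other tables, which is at most $\Lambda\log2$. Under the same law, $\sigma_\ell$ is uniform and independent of $\mathcal A_\ell$. Cauchy–Schwarz now gives $\tau_\ell\le\tau_{\ell-1}+\sqrt{\Lambda/R}$.

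The guess is a function of $U_{K-1}$, and under $\mathbb P_{K-2}$ it is independent of $\sigma_K$. It is therefore correct with probability at most $1/R+K\sqrt{\Lambda/R}\le10/\sqrt n$. ∎

*Proof of Theorem 3.* By Lemma 5, error at most $\rho^{3E+2}$ lets the holder of layer $K$ read $\sigma_K^*$ from its own output. By Lemma 6, this has probability at most $10/\sqrt n$. Lemma 3 gives

$$\log\rho^{-(3E+2)}=O\big((m+1)n^{\delta/2}\log^5n\big)\le n^\delta(m+1).$$

If $\mathcal E(\{0,\dots,T\})\le n^{-\delta}$, then $E=2$ and $\rho^{3E+2}=n^{-32}$. ∎

## VI. Example: Agents with Fixed Speeds

Suppose agent $i$ computes at the multiples of an integer $D_i\le n$, and each message arrives $D_i$ time units later. Write $|D|=(\sum_iD_i^2)^{1/2}$, and let $I$ consist of $t$ times.

Every stall of agent $i$ has fewer than $2D_i$ times, so $\operatorname{cov}_D(I)\ge t/2$. Conversely, $I$ is covered by $\lceil t/D_i\rceil$ stalls of any one agent, and every unit vector $\beta$ has an entry $\beta_i\le D_i/|D|$. Hence

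$$\frac{t}{2|D|}\le\mathcal E(I)\le\frac{t}{|D|}+1.$$

An effective cycle thus takes $\Theta(|D|)$ time, while an ordinary cycle takes $\Theta(\max_iD_i)$.

Let each agent round its own $D_i$ up to a power of two $b_i$, so that $\alpha_i\approx D_i^2$. By Theorem 1, Algorithm 1 reaches error $\varepsilon\in(0,1)$ in time

$$O\big(|D|\sqrt{d\log n}\,\log(n/\varepsilon)\big).$$

Under the hypotheses of Theorem 3, every algorithm that guarantees error $\varepsilon$ at time $T$ has

$$T+1\ge|D|\big(n^{-\delta}\log(1/\varepsilon)-1\big).$$

A method in which all agents transmit once per period of the slowest agent obeys the same lower bound with $\sqrt N\max_iD_i$ in place of $|D|$. If one agent has period $\lceil\sqrt N\rceil$ and the others have period 1, the two time scales are of order $\sqrt N$ and $N$. With heterogeneous weights, that slow agent changes the guarantee only by a constant factor.

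## VII. Conclusion

For a coupling cost known to all agents and sufficiently large fixed block dimension, the number of effective cycles determines the best convergence exponent on every schedule, up to the factors in Theorems 2 and 3. Heterogeneous barrier regularization attains this rate. Open directions include replacing $n^\delta$ by a polylogarithmic factor, determining the best rate when a time-varying schedule must be learned online, and reducing the local computation.
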